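# EXACT SECOND-ORDER CHAIN RULES BEYOND PARTIAL NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Nam and Nhi proved an equality-type chain rule for partial second-order subdifferentials of compositions $\varphi(g(x,y))$ in Banach spaces, assuming that the $\mathcal C^2$ mapping $g$ is nondegenerate in $x$ relative to a smooth reduction of $\varphi$. We prove a theorem that contains theirs and also covers compositions for which their assumption fails for every reduction. For l.s.c. convex functions $\varphi$ on $\mathbb R^m$ satisfying the second-order qualification condition, it gives equality whenever $g$ is open at the reference point as a function of $(x,y)$. If all spaces are finite-dimensional and $\nabla_xg\ne0$ at that point, openness is also necessary for equality to hold for all such $\varphi$. For convex integral functionals on $L^r$, $1<r<\infty$, over a nonatomic measure, the qualification condition gives the exact mixed chain rule without reduction or openness, provided that the range of $\nabla_xg$ has finite codimension. As an application we obtain exact coderivative formulas for normal cone mappings generated by pointwise bounds and finitely many smooth constraints, under a linear independence condition.

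**Key words.** variational analysis, coderivatives, partial second-order subdifferentials, exact chain rules, second-order qualification condition, integral functionals

**AMS subject classifications.** 49J52, 49J53, 90C31

## 1 Introduction

This paper concerns the calculus of *second-order subdifferentials*, defined in [9] as coderivatives of subgradient mappings, and of their *partial* versions, which characterize full stability of local minimizers [6]. To transfer such characterizations to composite problems without loss, one needs chain rules that hold as *equalities*. In finite dimensions the rule in question is
$$
\begin{aligned}
\partial_x^2(\varphi\circ g)(\bar x,\bar y,\bar u)(w)={}&\big(\nabla^2_{xx}\langle\bar p,g\rangle(\bar x,\bar y)^*w,\ \nabla^2_{xy}\langle\bar p,g\rangle(\bar x,\bar y)^*w\big)\\
&+\nabla g(\bar x,\bar y)^*\partial^2\varphi(\bar z,\bar p)\big(\nabla_xg(\bar x,\bar y)w\big),
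\end{aligned}\tag{1.1}
$$
where $g\colon X\times Y\to Z$ is $\mathcal C^2$, $\bar z=g(\bar x,\bar y)$, $\bar p\in\partial\varphi(\bar z)$, and $\bar u=\nabla_xg(\bar x,\bar y)^*\bar p$.

There are two lines of results on (1.1). The first starts from surjectivity of $\nabla_xg(\bar x,\bar y)$; see [10, 12]. Extending a result of Outrata and Ramírez [15], Mordukhovich, Nam and Nhi [11, Theorem 3.6] replaced surjectivity by a *reduction* $\varphi=\psi\circ h$, with $h\in\mathcal C^2$ and $\nabla h(\bar z)$ surjective, together with *partial nondegeneracy*:
$$
\nabla_xg(\bar x,\bar y)X+\ker\nabla h(\bar z)=Z.\tag{1.2}
$$
They proved equality for the mixed second-order subdifferential in all Banach spaces. For the normal one they obtained an inclusion when the unit ball of $Z^{**}$ is weak* sequentially compact, and equality when that of $X^{**}$ is as well.

The second line concerns convex $\varphi$ and the *second-order qualification condition*
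$$
\partial^2\varphi(\bar z,\bar p)(0)\cap\ker\nabla_xg(\bar x,\bar y)^*=\{0\},\tag{1.3}
$$
under which Mordukhovich and Rockafellar [12, Theorem 3.3] proved an upper estimate in finite dimensions. Equality was obtained in [12, 13] for piecewise linear $\varphi$, where (1.3) is equivalent to partial nondegeneracy [14]. The same papers treat a subclass of piecewise linear-quadratic functions composed with open mappings. Recently Gfrerer and Outrata [5, Theorem 3.1] showed in finite dimensions that (1.3) is equivalent both to a metric regularity property and to Lipschitz continuity of multipliers, and they derived chain rules for graphical and SC derivatives. To our knowledge, equality in (1.1) has not been established for general convex $\varphi$ beyond the setting of (1.2).

Our main result, Theorem 4.2, joins the two lines. It leads to the following conclusions.

- It contains [11, Theorem 3.6] and removes from it the assumption on $Z^{**}$ and the assumed existence of $\bar p$.
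- For every l.s.c. convex $\varphi$ on $\mathbb R^m$ satisfying (1.3), equality holds as soon as $g$ is *open* at $(\bar x,\bar y)$. This covers all canonically perturbed problems. In finite dimensions, if $\nabla_xg(\bar x,\bar y)\ne0$, no weaker condition on $g$ suffices for this class of functions (Theorem 5.3).
- For convex integral functionals on nonatomic $L^r$ spaces, $1<r<\infty$, openness is not needed. If $\nabla_xg(\bar x,\bar y)$ has finite-codimensional range, the qualification condition alone gives the exact mixed rule (Corollary 6.1). The finite-dimensional analogue is false. The result applies to pointwise two-sided bounds, which admit only trivial reductions (Example 6.4).

Section 2 contains preliminaries. Section 3 introduces second-order nondegeneracy and gives criteria for it, and Section 4 proves the main theorem. Sections 5 and 6 treat finite-dimensional and Lebesgue spaces, respectively. Section 7 contains concluding remarks.

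All spaces are Banach, products carry the sum norm, and $\mathbb B$ denotes the closed unit ball. Functions take values in $\overline{\mathbb R}=(-\infty,\infty]$. Other notation follows [10].

## 2 Basic Definitions and Auxiliary Results

For $a\in S\subset U$ and $\varepsilon\ge0$, the set $\widehat N_\varepsilon(a;S)$ of *$\varepsilon$-normals* consists of all $a^*\in U^*$ such that
$$
\langle a^*,a'-a\rangle\le\varepsilon\|a'-a\|+o(\|a'-a\|)\quad\text{as }a'\to a,\ a'\in S.
$$
For $\varepsilon=0$ these are the Fréchet normals. We call a sequence $(a_k^*)$ *asymptotically normal to $S$ along* $(a_k)$ if it is bounded and $a_k^*\in\widehat N_{\varepsilon_k}(a_k;S)$ for some $\varepsilon_k\to0$. Adding a norm-null sequence to $(a_k^*)$ preserves this property.

The following notation treats the two limiting coderivatives at once. Let $F\colon U\rightrightarrows V$, let $(\bar a,\bar b)\in\operatorname{gph}F$, and let $\mathbf s=(s_k)$ be a weak* convergent sequence in $V^*$. Write
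$$
a^*\in D^*F(\bar a,\bar b)[\mathbf s]
$$
if there are a subsequence $(s_{k_i})$ and $a_i^*\xrightarrow{w^*}a^*$ such that $(a_i^*,-s_{k_i})$ is asymptotically normal to $\operatorname{gph}F$ along some sequence converging to $(\bar a,\bar b)$. The *mixed* and *normal coderivatives* of [10] are then
$$
D_M^*F(\bar a,\bar b)(s)=D^*F(\bar a,\bar b)[(s,s,\ldots)],\qquad
D_N^*F(\bar a,\bar b)(s)=\bigcup_{\mathbf s\xrightarrow{w^*}s}D^*F(\bar a,\bar b)[\mathbf s].\tag{2.1}
$$
Let $\partial$ be the limiting subdifferential and $\partial_x$ its partial version. Applying the three constructions to the subgradient mapping defines $\partial^2[\,\cdot\,]$, $\partial_M^2$ and $\partial_N^2$. Applying them to the partial subgradient mapping, as a mapping of $(x,y)$, defines $\partial_x^2[\,\cdot\,]$, $\partial^2_{M,x}$ and $\partial^2_{N,x}$. The subscripts $M$ and $N$ are dropped in finite dimensions.

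For $\bar q\in\partial\psi(\bar v)$, let $K_\psi(\bar v,\bar q)$ be the cone of those $\eta$ for which the constant sequence $(\eta,0)$ is asymptotically normal to $\operatorname{gph}\partial\psi$ along some sequence converging to $(\bar v,\bar q)$. Then
$$
0\in K_\psi(\bar v,\bar q)\subset\partial_M^2\psi(\bar v,\bar q)(0),\tag{2.2}
$$
and the two cones coincide in finite dimensions.

We use the first-order rule [10, Proposition 1.112]:
$$
\partial(\psi\circ h)(z)=\nabla h(z)^*\partial\psi(h(z))\quad\text{if }h\in\mathcal C^1\text{ and }\nabla h(z)\text{ is surjective}.\tag{2.3}
$$
The next lemma is a sequential form of standard facts from [10, Section 1.1].

**Lemma 2.1 (asymptotic normals under smooth mappings).** *Let $\Phi\colon U\to V$ be $\mathcal C^1$ around $\bar a$ with $D:=\nabla\Phi(\bar a)$, and suppose that $\Phi$ maps the points of $S_1$ near $\bar a$ into $S_2$. Let $a_k\to\bar a$ in $S_1$, put $b_k:=\Phi(a_k)$, and let $(b_k^*)$ be bounded in $V^*$.*

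**(i)** *If $(b_k^*)$ is asymptotically normal to $S_2$ along $(b_k)$, then $(D^*b_k^*)$ is asymptotically normal to $S_1$ along $(a_k)$.*

**(ii)** *The converse holds if there is $C$ such that, for large $k$, each $b\in S_2$ close enough to $b_k$ equals $\Phi(a)$ for some $a\in S_1$ with $\|a-a_k\|\le C\|b-b_k\|$.*

**(iii)** *Let $D$ be surjective and $S_1=\Phi^{-1}(S_2)$ near $\bar a$. If $(a_k^*)$ is asymptotically normal to $S_1$ along $(a_k)$, then $\|a_k^*-D^*\tilde b_k^*\|\to0$ for some $(\tilde b_k^*)$ asymptotically normal to $S_2$ along $(b_k)$.*

**Proof.** There are $\gamma_k\to0$ such that $\|\Phi(a)-b_k-D(a-a_k)\|\le\gamma_k\|a-a_k\|$ for $a$ near $a_k$. For such $a$,
$$
\big|\langle b_k^*,\Phi(a)-b_k\rangle-\langle D^*b_k^*,a-a_k\rangle\big|\le\gamma_k\|b_k^*\|\,\|a-a_k\|
$$
and $\|\Phi(a)-b_k\|\le(\|D\|+\gamma_k)\|a-a_k\|$. These estimates give (i) and (ii).

In (iii), the Lyusternik–Graves theorem supplies the hypothesis of (ii). It also shows that $\ker\nabla\Phi(a_k)$ is tangent at $a_k$ to the fiber $\Phi^{-1}(b_k)$, which lies locally in $S_1$. Hence an $\varepsilon_k$-normal $a_k^*$ has norm at most $\varepsilon_k$ on this kernel. By the Hahn–Banach and closed range theorems, $\|a_k^*-\nabla\Phi(a_k)^*\tilde b_k^*\|\le\varepsilon_k$ for some $\tilde b_k^*$. The operators $\nabla\Phi(a_k)^*$ converge to $D^*$, which is bounded below. Thus $(\tilde b_k^*)$ is bounded and $\|a_k^*-D^*\tilde b_k^*\|\to0$. Now apply (ii). △

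## 3 Second-Order Nondegeneracy

The following setting is used in Sections 3–5. Write $\xi=(x,y)\in\Xi:=X\times Y$. Let $g\colon\Xi\to Z$ be $\mathcal C^2$ around $\bar\xi$, and suppose that
$$
\varphi=\psi\circ h\quad\text{near }\bar z:=g(\bar\xi),
$$
where $\psi\colon W\to\overline{\mathbb R}$ and $h\colon Z\to W$ is $\mathcal C^2$ with $\nabla h(\bar z)$ surjective. The choice $h=\mathrm{Id}$ is always allowed. Put
$$
f:=h\circ g,\quad\bar v:=f(\bar\xi),\quad A:=\nabla_xf(\bar\xi),\quad B:=\nabla f(\bar\xi),\quad\Omega:=\operatorname{gph}\partial\psi.
$$
Fix $\bar p\in\partial\varphi(\bar z)$. By (2.3), $\bar p=\nabla h(\bar z)^*\bar q$ for a unique $\bar q\in\partial\psi(\bar v)$. Set $\bar\omega:=(\bar v,\bar q)$ and $\bar u:=\nabla_xg(\bar\xi)^*\bar p=A^*\bar q$.

Condition (1.2) says exactly that $A$ is surjective. We retain only three consequences of this.

**Definition 3.1 (second-order nondegeneracy).** *The pair $(\psi,f)$ is* SECOND-ORDER NONDEGENERATE *at $(\bar\xi,\bar q)$ if there are $\kappa,\delta>0$ with the following properties.*

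**(N1)** *For all $(v,q)\in\Omega\cap(\bar\omega+\delta\mathbb B)$ and $e\in W$ with $\|e\|\le\delta$, there are $x\in X$ and $q'\in\partial\psi(v+e+Ax)$ with $\|x\|+\|q'-q\|\le\kappa\|e\|$.*

**(N2)** *For all $(v,q)\in\Omega\cap(\bar\omega+\delta\mathbb B)$ and $(v',q')\in\Omega$ with $\|v'-\bar v\|\le\delta$,*
$$
\|q'-q\|\le\kappa\big(\|v'-v\|+\|A^*(q'-q)\|\big).
$$

**(N3)** *$\partial_x(\psi\circ f)(\xi)=\nabla_xf(\xi)^*\partial\psi(f(\xi))$ whenever $\|\xi-\bar\xi\|\le\delta$.*

Condition (N1) involves only $\psi$, $\bar\omega$ and the operator $A$. It holds, with $x=0$, whenever $\psi$ has a Lipschitz derivative. The next proposition shows that for convex functions nothing else has to be checked. Parts (ii) and (iii) extend finite-dimensional implications of [5, Theorem 3.1]. The proof of (N2) adapts Kenderov's argument that a monotone mapping with the Aubin property is single-valued; see [3, Section 3G].

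**Proposition 3.2 (criteria for second-order nondegeneracy).**

**(i)** *If $A$ is surjective, then* (N1)–(N3) *hold for every $\psi$.*

**(ii)** *If $\psi$ is l.s.c. and convex, then* (N1) *implies* (N2) *and* (N3), *possibly with other constants.*

**(iii)** *Condition* (N1) *implies*
$$
K_\psi(\bar v,\bar q)\cap\ker A^*=\{0\}.\tag{3.1}
$$
*The converse holds if $W$ and $W^*$ are Asplund, $\Omega$ is closed, and $AX$ has finite codimension.*

**Proof.** (i) For (N1), solve $Ax=-e$ by the open mapping theorem and take $q'=q$. Condition (N2) holds because $A^*$ is bounded below. Condition (N3) follows from (2.3), since surjectivity persists near $\bar\xi$.

(ii) Take $(v,q)$ and $(v',q')$ as in (N2), with $\delta/9$ in place of $\delta$. Put $d:=q'-q$ and let $4\|v'-v\|<t\le\delta$. Choose $e$ with $\|e\|\le t$ and $\langle d,e\rangle\ge t\|d\|/2$. By (N1) there are $x$ and $q''\in\partial\psi(v'')$, where $v'':=v+e+Ax$, with $\|x\|+\|q''-q\|\le\kappa t$. Monotonicity gives
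$$
\begin{aligned}
0\le\langle q''-q',v''-v'\rangle&=\langle q''-q,v''-v'\rangle+\langle d,v'-v\rangle-\langle d,e\rangle-\langle A^*d,x\rangle\\
&\le\kappa(2+\kappa\|A\|)t^2-\tfrac t4\|d\|+\kappa t\|A^*d\|.
\end{aligned}
$$
Dividing by $t$ and letting $t\downarrow4\|v'-v\|$ proves (N2).

To prove (N3), consider the points $\bar v+e+Ax$ produced by (N1) at $\bar\omega$. They form a bounded set, on which $\psi$ is bounded above by the subgradient inequality. So they lie in a closed bounded convex set $C_0\subset\operatorname{dom}\psi$. Put
$$
S(\xi):=f(\xi)+\nabla_xf(\xi)(\kappa\delta\mathbb B)-C_0.
$$
For $\xi$ near $\bar\xi$ we have $\delta\mathbb B\subset S(\bar\xi)\subset S(\xi)+\frac\delta2\mathbb B$. The set $S(\xi)$ is a continuous affine image of a closed bounded convex set, so it contains its infinite convex combinations. Iterating the inclusion therefore gives $\frac\delta2\mathbb B\subset S(\xi)$.

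Thus, for fixed $y$, the constraint $(f(x,y),\alpha)\in\operatorname{epi}\psi$ satisfies Robinson's constraint qualification at every feasible $(x,\alpha)$ with $(x,y)$ near $\bar\xi$. By [1, Corollary 2.91], the Clarke tangent cone to the feasible set $\operatorname{epi}\psi(f(\cdot,y))$ is the preimage of the tangent cone to $\operatorname{epi}\psi$ under the derivative. By the generalized Farkas lemma, its polar is the image of the normal cone to $\operatorname{epi}\psi$ under the adjoint derivative. This image consists of Fréchet normals, while every limiting normal belongs to the polar of the Clarke tangent cone. Hence the image equals the limiting normal cone, and (N3) follows.

(iii) Assume (N1). Let $A^*\eta=0$ and $(\eta,0)\in\widehat N_{\varepsilon_k}(\omega_k;\Omega)$, where $\omega_k\to\bar\omega$ and $\varepsilon_k\to0$. Apply (N1) at $\omega_k$ to $te$ with $\|e\|=1$, and let $t\downarrow0$. Since $\langle\eta,te+Ax\rangle=t\langle\eta,e\rangle$, we get $\langle\eta,e\rangle\le(1+\kappa+\kappa\|A\|)\varepsilon_k$. Hence $\eta=0$.

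For the converse, the range $AX$ is closed because it has finite codimension. By the open mapping theorem we may replace $X$ by this range, which is Asplund, and $A$ by the inclusion. The mapping $\Psi(x,q):=(\partial\psi)^{-1}(q)-Ax$ has closed graph, and its linear openness around $((0,\bar q),\bar v)$ gives (N1). The Fréchet normals to its graph at $(x,q,v)$ are the triples $(A^*\eta,-s,\eta)$ with $(\eta,-s)\in\widehat N_0((v+Ax,q);\Omega)$.

A closed-graph mapping between Asplund spaces is linearly open around a point if its Fréchet coderivatives at nearby points are uniformly bounded below [10, Theorem 4.1]. So if (N1) fails, there are $\omega_k\to\bar\omega$ and $(\eta_k,-s_k)\in\widehat N_0(\omega_k;\Omega)$ with
$$
\|\eta_k\|=1,\qquad\|A^*\eta_k\|+\|s_k\|\to0.
$$
Here $\|A^*\eta_k\|$ is the distance from $\eta_k$ to the finite-dimensional space $\ker A^*$. A subsequence of $(\eta_k)$ therefore converges in norm to a unit vector in $K_\psi(\bar v,\bar q)\cap\ker A^*$, contrary to (3.1). △

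## 4 Exact Chain Rules in Banach Spaces

The right-hand side of (1.1) is built from all points of $\operatorname{gph}\partial\varphi$ near $(\bar z,\bar p)$, whereas the left-hand side involves only points over the image of $g$. Each of the following conditions closes this gap. We call $f$ *open at $\bar\xi$ relative to* $E\subset W$ if, for every neighborhood $U$ of $\bar\xi$, the set $f(U)$ contains all points of $E$ near $\bar v$. For $E=W$ we say that $f$ is *open at* $\bar\xi$.

**(A)** $B$ is surjective, that is, $\nabla g(\bar\xi)(X\times Y)+\ker\nabla h(\bar z)=Z$.

**(B)** $W$ and $W^*$ are Asplund, $\Omega$ is closed, and $f$ is open at $\bar\xi$ relative to $\operatorname{dom}\partial\psi$.

**(C)** $W=L^r\times W_0$ and $\psi(a,v^0)=I(a)+\theta(v^0)$, where $I$ is a convex integral functional, $\theta$ is l.s.c. and convex, and $W_0$, $W_0^*$ are Asplund. The range of $B$ has finite codimension, and
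$$
\big[(\eta^1,\eta^0)\in\ker B^*,\ \ \eta^1\in K_I(\bar a,\bar b)\big]\Longrightarrow(\eta^1,\eta^0)=0,\tag{4.1}
$$
where $\bar a$ and $\bar b$ are the first components of $\bar v$ and $\bar q$.

Here and below $L^r=L^r(T,\mu;\mathbb R^l)$ with $1<r<\infty$, the measure $\mu$ is complete, $\sigma$-finite and *nonatomic*, and $r'$ is the conjugate exponent. A *convex integral functional* is a proper l.s.c. function $I(a)=\int_Tj(t,a(t))\,d\mu$ with a convex normal integrand $j$. By [16], $b\in L^{r'}$ belongs to $\partial I(a)$ if and only if $b(t)\in\partial j(t,\cdot)(a(t))$ almost everywhere. Hence $\operatorname{gph}\partial I$ is *decomposable*: it is stable under pasting its elements along a finite measurable partition of $T$.

The proof of the next lemma under (C) uses variations on small sets chosen by Lyapunov's convexity theorem. This device comes from proofs of the maximum principle; see [7], and see [8] for limiting normals to decomposable sets.

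**Lemma 4.1 (moving normals to the image of the inner mapping).** *Assume* (A), (B) *or* (C). *Let $(\omega_k^*)$ be asymptotically normal to $\Omega$ along $\omega_k=(v_k,q_k)\to\bar\omega$. Then it is also asymptotically normal to $\Omega$ along a sequence $(f(\xi_k),q_k')\in\Omega$ with $\xi_k\to\bar\xi$ and $q_k'\to\bar q$.*

**Proof.** Only large $k$ matter. Under (A), $f$ is open at $\bar\xi$ by the Lyusternik–Graves theorem. So under (A) or (B) we can choose $\xi_k\to\bar\xi$ with $f(\xi_k)=v_k$ and keep $q_k'=q_k$. Assume now (C), with $n:=\dim\ker B^*\ge1$, and give $\mathbb R^n$ the maximum norm.

*Step 1: reduction to $n$ equations.* Let $\eta_i=(\eta_i^1,\eta_i^0)$, $i=1,\ldots,n$, be a basis of $\ker B^*$, and define $Q\colon W\to\mathbb R^n$ by $Qv:=(\langle\eta_i,v\rangle)_i$. Then $\ker Q=B\Xi$. Put $Q_1a:=Q(a,0)$. Since $0\in K_I(\bar a,\bar b)$, condition (4.1) shows that the $\eta_i^1$ are linearly independent, so $Q_1$ is surjective.

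Let $\Pi$ be a bounded projection of $W$ onto $B\Xi$. The mapping $\Pi\circ f\colon\Xi\to B\Xi$ is $\mathcal C^1$ with surjective derivative at $\bar\xi$. By the nonlinear Bartle–Graves theorem [3, Section 5J], it has a local right inverse that is continuous and calm at $\Pi\bar v$. Thus there is a continuous mapping $\sigma$ from a neighborhood of $\bar v$ into $\Xi$ with
$$
\Pi f(\sigma(v))=\Pi v,\qquad\|\sigma(v)-\bar\xi\|=O(\|v-\bar v\|).
$$
Since $QB=0$, the continuous mapping $\Delta(v):=Q\big(f(\sigma(v))-\bar v\big)$ is $o(\|v-\bar v\|)$. Since $\ker\Pi\cap\ker Q=\{0\}$, we have
$$
f(\sigma(v))=v\iff Q(v-\bar v)=\Delta(v).\tag{4.2}
$$

*Step 2: auxiliary points of the graph.* The annihilator of $\ker Q_1$ is the span of the $\eta_i^1$, which meets $K_I(\bar a,\bar b)$ only at zero by (4.1). By Proposition 3.2(iii), condition (N1) holds for $I$ and the inclusion of $\ker Q_1$ into $L^r$. Apply it at $(\bar a,\bar b)$ to $\pm\rho e_i$, where $Q_1e_i$ is the $i$th unit vector $\mathbf e_i$. For a constant $C$ and every small $\rho>0$ we obtain pairs
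$$
(a_i^\pm,b_i^\pm)\in\operatorname{gph}\partial I,\qquad\|(a_i^\pm,b_i^\pm)-(\bar a,\bar b)\|\le C\rho,\qquad Q_1(a_i^\pm-\bar a)=\pm\rho\,\mathbf e_i.\tag{4.3}
$$

*Step 3: solving the equations.* Choose positive $\rho_k\to0$ with $\|\omega_k-\bar\omega\|/\rho_k\to0$, and set
$$
\tau_k:=\frac1k+\frac1{\rho_k}\Big(2\|Q\|\,\|v_k-\bar v\|+\sup\big\{\|\Delta(v)\|\ \big|\ \|v-\bar v\|\le(1+nC)\rho_k\big\}\Big).
$$
Then $\tau_k\to0$. Fix $k$ large, so that $n\tau_k\le1$, and take the pairs (4.3) with $\rho=\rho_k$. Let $(\hat a,\hat b)$ be the Lebesgue components of $\omega_k$, and let $(a^*,b^*)\in L^{r'}\times L^r$ be those of $\omega_k^*$.

Lyapunov's theorem and repeated bisection (see [4]) give an increasing family of measurable sets $T_s$, $0\le s\le1$, such that $\int_{T_s}\chi\,d\mu=s\int_T\chi\,d\mu$ for each $\chi$ in a prescribed finite list of integrable functions. We use the list
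$$
\eta_{i'}^1\cdot(a_i^\pm-\hat a),\qquad|a_i^\pm-\hat a|^r,\qquad|a^*|^{r'},\qquad|b^*|^r\qquad(1\le i,i'\le n).
$$
For $\lambda\in[-1,1]^n$, define $\omega(\lambda)=(v(\lambda),q(\lambda))$ by modifying $\omega_k$ as follows. On each of the disjoint sets
$$
T_{(i-1+|\lambda_i|)\tau_k}\setminus T_{(i-1)\tau_k},\qquad i=1,\ldots,n,
$$
replace $(\hat a,\hat b)$ by $(a_i^\pm,b_i^\pm)$, taking the sign of $\lambda_i$. By decomposability, $\omega(\lambda)\in\Omega$. Moreover, $\|\omega(\lambda)-\bar\omega\|\le(1+nC)\rho_k$. The choice of the sets $T_s$ makes $v(\cdot)$ continuous and gives
$$
Q(v(\lambda)-\bar v)=\tau_k\rho_k\lambda+Q(v_k-\bar v)+\tau_k\sum_{i=1}^n|\lambda_i|\,Q_1(\bar a-\hat a).
$$
By the definition of $\tau_k$, the continuous mapping
$$
\lambda\mapsto\lambda-\frac{Q(v(\lambda)-\bar v)-\Delta(v(\lambda))}{\tau_k\rho_k}
$$
sends $[-1,1]^n$ into itself. Let $\lambda$ be a fixed point, which exists by Brouwer's theorem, and put $\omega_k':=\omega(\lambda)$ and $\xi_k:=\sigma(v(\lambda))$. By (4.2), $\omega_k'=(f(\xi_k),q_k')$, where $\xi_k\to\bar\xi$ and $q_k'\to\bar q$.

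*Step 4: the normals are preserved.* Let $P_k$ be the operator on $W\times W^*$ that sets both Lebesgue components equal to zero on $T_{n\tau_k}$ and changes nothing else. Then $\|P_k\|\le1$ and $P_k\omega_k'=P_k\omega_k$. For any $\omega\in\Omega$, decomposability gives
$$
\tilde\omega:=P_k\omega+(\mathrm{Id}-P_k)\omega_k\in\Omega,\qquad\tilde\omega-\omega_k=P_k(\omega-\omega_k').
$$
Hence $\omega_k^*\in\widehat N_{\varepsilon_k}(\omega_k;\Omega)$ implies $P_k^*\omega_k^*\in\widehat N_{\varepsilon_k}(\omega_k';\Omega)$. Finally, the last two functions in our list give
$$
\|\omega_k^*-P_k^*\omega_k^*\|\le\max\big\{(n\tau_k)^{1/r},(n\tau_k)^{1/r'}\big\}\,\|\omega_k^*\|\to0.
$$
Thus $(\omega_k^*)$ is asymptotically normal to $\Omega$ along $(\omega_k')$. △

We can now prove the main result. Let $H_g\colon\Xi\to X^*$ be the derivative at $\bar\xi$ of $\xi\mapsto\nabla_xg(\xi)^*\bar p$, so that
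$$
H_g^*w=\big(\nabla^2_{xx}\langle\bar p,g\rangle(\bar\xi)^*w,\ \nabla^2_{xy}\langle\bar p,g\rangle(\bar\xi)^*w\big),\qquad w\in X^{**}.
$$
Operators act on sequences term by term.

**Theorem 4.2 (exact chain rules under second-order nondegeneracy).** *Let $(\psi,f)$ be second-order nondegenerate at $(\bar\xi,\bar q)$, and assume one of* (A), (B), (C). *Then for every sequence $\mathbf w\xrightarrow{w^*}w$ in $X^{**}$,*
$$
\partial_x^2(\varphi\circ g)(\bar\xi,\bar u)[\mathbf w]=H_g^*w+\nabla g(\bar\xi)^*\partial^2\varphi(\bar z,\bar p)\big[\nabla_xg(\bar\xi)^{**}\mathbf w\big].\tag{4.4}
$$
*Consequently, for all $w\in X^{**}$,*
$$
\partial^2_{M,x}(\varphi\circ g)(\bar\xi,\bar u)(w)=H_g^*w+\nabla g(\bar\xi)^*\partial_M^2\varphi(\bar z,\bar p)\big(\nabla_xg(\bar\xi)^{**}w\big),\tag{4.5}
$$
$$
\partial^2_{N,x}(\varphi\circ g)(\bar\xi,\bar u)(w)\subset H_g^*w+\nabla g(\bar\xi)^*\partial_N^2\varphi(\bar z,\bar p)\big(\nabla_xg(\bar\xi)^{**}w\big).\tag{4.6}
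$$
*Equality holds in* (4.6) *if $\dim W<\infty$. It also holds if $AX$ has finite codimension and the unit ball of $X^{**}$ is weak\* sequentially compact.*

**Proof.** Write $\zeta=(\xi,q)$ and $\bar\zeta=(\bar\xi,\bar q)$, and define the $\mathcal C^1$ mappings
$$
\Phi(\xi,q):=(f(\xi),q),\qquad\Lambda(\xi,q):=(\xi,\nabla_xf(\xi)^*q).
$$
Put $M:=\Phi^{-1}(\Omega)=\operatorname{gph}(\partial\psi\circ f)$ and $\Gamma:=\operatorname{gph}\partial_x(\psi\circ f)$. Let $H_f$ be the derivative at $\bar\xi$ of $\xi\mapsto\nabla_xf(\xi)^*\bar q$.

*Step 1: elimination of the multiplier.* By (N3), the points of $\Gamma$ with $\xi$ near $\bar\xi$ are exactly the points $\Lambda(\xi,q)$ with $(\xi,q)\in M$. Take $(\xi,q)\in M$ near $\bar\zeta$ and $(\xi',q')\in M$ with $\xi'$ near $\bar\xi$; no restriction is placed on $q'$. Let $(\xi,u)$ and $(\xi',u')$ be their images under $\Lambda$. Then
$$
A^*(q'-q)=u'-u-\big(\nabla_xf(\xi')-A\big)^*(q'-q)-\big(\nabla_xf(\xi')-\nabla_xf(\xi)\big)^*q.
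$$
Insert this into (N2). Since $\kappa\|\nabla_xf(\xi')-A\|\le1/2$ for $\xi'$ near $\bar\xi$, we obtain
$$
\|q'-q\|\le C\big(\|\xi'-\xi\|+\|u'-u\|\big)\tag{4.7}
$$
with a fixed constant $C$.

Taking $(\xi,q)=\bar\zeta$ in (4.7) shows that every sequence in $\Gamma$ converging to $(\bar\xi,\bar u)$ eventually has the form $\Lambda(\zeta_k)$ with $\zeta_k\to\bar\zeta$ in $M$. Taking $(\xi,q)=\zeta_k$ gives the hypothesis of Lemma 2.1(ii). Therefore a bounded sequence $(\xi_k^*,-w_k)$ is asymptotically normal to $\Gamma$ along $(\Lambda(\zeta_k))$ if and only if
$$
\nabla\Lambda(\bar\zeta)^*(\xi_k^*,-w_k)=(\xi_k^*-H_f^*w_k,\,-A^{**}w_k)
$$
is asymptotically normal to $M$ along $(\zeta_k)$. Adjoint operators are weak* continuous, so
$$
\partial_x^2(\psi\circ f)(\bar\xi,\bar u)[\mathbf w]=H_f^*w+D^*(\partial\psi\circ f)(\bar\zeta)[A^{**}\mathbf w].\tag{4.8}
$$

In the next two steps we prove that, for every weak* convergent sequence $\mathbf s$ in $W^{**}$,
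$$
D^*(\partial\psi\circ f)(\bar\zeta)[\mathbf s]=B^*\partial^2\psi(\bar v,\bar q)[\mathbf s].\tag{4.9}
$$
Note that $\nabla\Phi(\bar\zeta)^*(\eta,-s)=(B^*\eta,-s)$.

*Step 2: the inclusion $\supset$ in* (4.9). Suppose that, along a subsequence, $\eta_k\xrightarrow{w^*}\eta$ and $(\eta_k,-s_k)$ is asymptotically normal to $\Omega$ along points converging to $\bar\omega$. By Lemma 4.1, these points can be taken of the form $\Phi(\zeta_k)$ with $\zeta_k\to\bar\zeta$ in $M$. By Lemma 2.1(i), $(B^*\eta_k,-s_k)$ is asymptotically normal to $M$ along $(\zeta_k)$. Hence $B^*\eta$ belongs to the left-hand side of (4.9).

*Step 3: the inclusion $\subset$ in* (4.9). Suppose that, along a subsequence, $\xi_k^*\xrightarrow{w^*}\xi^*$ and $\zeta_k^*:=(\xi_k^*,-s_k)$ is asymptotically normal to $M$ along $\zeta_k\to\bar\zeta$. We claim that
$$
\|\xi_k^*-B^*\eta_k\|\to0\tag{4.10}
$$
for some $\eta_k$ such that $(\eta_k,-s_k)$ is asymptotically normal to $\Omega$ along a sequence converging to $\bar\omega$.

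The claim suffices, because $(\eta_k)$ then has a weak* convergent subsequence, whose limit $\eta$ satisfies $\xi^*=B^*\eta$. Under (A), the sequence $(\eta_k)$ converges weak* because $(B^*\eta_k)$ does and $B$ is surjective. Under (B) or (C), we use the weak* sequential compactness of the dual ball of an Asplund space.

Under (A), the claim follows from Lemma 2.1(iii). Assume (B) or (C), so that $W\times W^*$ is Asplund and $\Omega$ is closed. By (N1), the closed-graph mapping
$$
(\xi,q)\mapsto(\partial\psi)^{-1}(q)-\bar v-B(\xi-\bar\xi)
$$
is linearly open, hence metrically regular, around $(\bar\zeta,0)$. Metric regularity is preserved under addition of a mapping with zero strict derivative [3, Section 5E]. So $(\xi,q)\mapsto(\partial\psi)^{-1}(q)-f(\xi)$ is metrically regular there, say with constant $L\ge1$. For $(\xi,q)$ near $\bar\zeta$ and $(v',q')\in\Omega$ near $\bar\omega$, this gives $\operatorname{dist}((\xi,q);M)\le\|q-q'\|+L\|v'-f(\xi)\|$. Hence
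$$
\operatorname{dist}(\zeta;M)\le L\operatorname{dist}(\Phi(\zeta);\Omega)\quad\text{for }\zeta\text{ near }\bar\zeta.\tag{4.11}
$$

Fix a large $k$ and let $\zeta_k^*\in\widehat N_{\varepsilon_k}(\zeta_k;M)$, where $0<\varepsilon_k\to0$. Comparing $\zeta_k+d$ with an almost nearest point of $M$, we get for small $d$
$$
\langle\zeta_k^*,d\rangle\le(\|\zeta_k^*\|+2\varepsilon_k)\operatorname{dist}(\zeta_k+d;M)+2\varepsilon_k\|d\|.
$$
Put $\ell:=L(\|\zeta_k^*\|+2\varepsilon_k)$, $\omega_0:=\Phi(\zeta_k)$ and $D:=\nabla\Phi(\zeta_k)$. By (4.11), there is $\rho>0$ such that
$$
\langle\zeta_k^*,d\rangle\le\ell\operatorname{dist}(\omega_0+Dd;\Omega)+3\varepsilon_k\|d\|\quad\text{whenever }\|d\|\le\rho.
$$
It follows that the convex $\ell$-Lipschitz function
$$
c(\omega):=\inf_{\|d\|\le\rho}\big\{\ell\|\omega-\omega_0-Dd\|-\langle\zeta_k^*,d\rangle+3\varepsilon_k\|d\|\big\}
$$
is nonnegative on $\Omega$ and vanishes at $\omega_0$.

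Let $\gamma>0$. The fuzzy sum rule in Asplund spaces [10, Theorem 2.33], applied to $c$ and the indicator function of $\Omega$, gives points $\omega'\in\Omega$ and $\omega''$ within $\gamma$ of $\omega_0$, and a functional $\omega^*\in\widehat N_\gamma(\omega';\Omega)$ with $-\omega^*\in\partial c(\omega'')$. Then $\|\omega^*\|\le\ell$, and for $\|d\|\le\rho$,
$$
-\langle\omega^*,\omega_0+Dd-\omega''\rangle\le c(\omega_0+Dd)-c(\omega'')\le-\langle\zeta_k^*,d\rangle+3\varepsilon_k\rho+\ell\gamma.
$$
Thus $\|\zeta_k^*-D^*\omega^*\|\le3\varepsilon_k+2\ell\gamma/\rho$. Choose $\gamma\le\varepsilon_k$ so small that this bound is at most $4\varepsilon_k$, and write $\omega^*=(\eta_k,-s_k')$. These functionals are bounded uniformly in $k$, we have $\|s_k'-s_k\|\to0$, and $\nabla f(\xi_k)\to B$, where $\xi_k$ is the first component of $\zeta_k$. This proves the claim and hence (4.9).

*Step 4: return to $\varphi$ and $g$.* Since $\varphi\circ g=\psi\circ f$ near $\bar\xi$, equations (4.8) and (4.9) give
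$$
\partial_x^2(\varphi\circ g)(\bar\xi,\bar u)[\mathbf w]=H_f^*w+B^*\partial^2\psi(\bar v,\bar q)[A^{**}\mathbf w].\tag{4.12}
$$
As in [11, 15], we now apply the same formula to $\psi\circ h$, with no parameter. This is allowed by Proposition 3.2(i) and (A). With $H_h:=\nabla^2\langle\bar q,h\rangle(\bar z)$, we get for $\mathbf s\xrightarrow{w^*}s$ in $Z^{**}$
$$
\partial^2\varphi(\bar z,\bar p)[\mathbf s]=H_h^*s+\nabla h(\bar z)^*\partial^2\psi(\bar v,\bar q)[\nabla h(\bar z)^{**}\mathbf s].\tag{4.13}
$$
Differentiating $\nabla_xf(\xi)^*\bar q=\nabla_xg(\xi)^*\nabla h(g(\xi))^*\bar q$ gives $H_f=H_g+\nabla_xg(\bar\xi)^*H_h\nabla g(\bar\xi)$. Put $\mathbf s=\nabla_xg(\bar\xi)^{**}\mathbf w$ in (4.13), apply $\nabla g(\bar\xi)^*$, and compare with (4.12). This proves (4.4). Relations (4.5) and (4.6) follow by (2.1).

*Step 5: equality in* (4.6). Let $z^*\in\partial^2\varphi(\bar z,\bar p)[\mathbf s]$ with $\mathbf s\xrightarrow{w^*}\nabla_xg(\bar\xi)^{**}w$. After passing to a subsequence, this inclusion holds for every further subsequence. By (4.13) and (4.4), it suffices to find $w_k\xrightarrow{w^*}w$ such that, along a subsequence,
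$$
\|A^{**}w_k-\nabla h(\bar z)^{**}s_k\|\to0.
$$
The sequence $t_k:=\nabla h(\bar z)^{**}s_k-A^{**}w$ is weak* null. If $\dim W<\infty$, take $w_k=w$.

In the other case, $A^{**}X^{**}$ is the annihilator of the finite-dimensional space $\ker A^*$, so $\operatorname{dist}(t_k;A^{**}X^{**})\to0$. Hence $\|A^{**}w_k'-t_k\|\to0$ for a bounded sequence $(w_k')$. Along a subsequence, $w_k'\xrightarrow{w^*}w'$, and then $A^{**}w'=0$. Take $w_k:=w+w_k'-w'$. △

Theorem 4.2 contains [11, Theorem 3.6]. Indeed, under (1.2) the operator $A$ is surjective, so (A) holds and Proposition 3.2(i) applies to an arbitrary $\psi$. By (2.3), every $\bar u\in\partial_x(\varphi\circ g)(\bar\xi)$ then comes from some $\bar p\in\partial\varphi(\bar z)$. No assumption on $Z^{**}$ has been used.

For l.s.c. convex $\psi$ on any Banach space, the theorem says that under (N1) the partial derivative in (1.2) may be replaced by the total derivative in the mixed rule.

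## 5 Convex Outer Functions in Finite Dimensions

When the intermediate space is finite-dimensional, the hypotheses take a simple form.

**Corollary 5.1 (exact chain rule for open inner mappings).** *Let $X$ and $Y$ be Banach spaces, let $\varphi\colon\mathbb R^m\to\overline{\mathbb R}$ be l.s.c. and convex, and let $g$ be $\mathcal C^2$ around $\bar\xi$. Assume that $\bar p\in\partial\varphi(\bar z)$ satisfies* (1.3) *and that $g$ is open at $\bar\xi$ relative to $\operatorname{dom}\varphi$. Then* (4.5) *holds and* (4.6) *is an equality.*

**Proof.** Take $h=\mathrm{Id}$. The graph of $\partial\varphi$ is closed, and (1.3) coincides with (3.1). Proposition 3.2(ii),(iii) gives second-order nondegeneracy, and Theorem 4.2 applies with (B). △

Openness is automatic for canonical perturbations $g(x,y_1,y_2)=g_0(x,y_1)+y_2$. It can also hold when the total derivative is singular.

**Example 5.2 (exactness without nondegeneracy).** Let
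$$
\varphi(z):=|z_1|+z_2^2+\max\{z_2,0\}^2,\qquad g(x,y):=(x,\,x+y^3),
$$
with $\bar\xi=0$ and $\bar p=(1,0)$. We have $\partial^2\varphi(0,\bar p)(0)\subset\mathbb R\times\{0\}$ and $\ker\nabla_xg(0)^*=\mathbb R(1,-1)$, and $g$ is a homeomorphism. So Corollary 5.1 applies.

The origin is the only zero of $\varphi$. For any reduction, it is therefore isolated in its fiber of $h$, which forces $\ker\nabla h(0)=\{0\}$. Thus (1.2) fails for every reduction, even with $\nabla g$ in place of $\nabla_xg$.

We next show that openness cannot be weakened.

**Theorem 5.3 (characterization of inner mappings with an exact chain rule).** *Let $X,Y,Z,W$ be Euclidean spaces, let $g$ and $h$ be as in Section 3, and suppose that $A\ne0$. The following are equivalent.*

**(i)** *The mapping $f=h\circ g$ is open at $\bar\xi$.*

**(ii)** *The rule* (1.1) *holds for all $w$, with $\varphi=\psi\circ h$ and $\bar p=\nabla h(\bar z)^*\bar q$, whenever $\psi$ is l.s.c. and convex and $\bar q\in\partial\psi(\bar v)$ satisfies $\partial^2\psi(\bar v,\bar q)(0)\cap\ker A^*=\{0\}$.*

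**(iii)** *The rule* (1.1) *holds for all $w$, with $\varphi=\psi\circ h$, whenever $\psi$ is convex and has a Lipschitz gradient.*

**Proof.** Proposition 3.2 and Theorem 4.2 with (B) give (i)$\Rightarrow$(ii). If $\nabla\psi$ is Lipschitz, then $\partial^2\psi(\bar v,\bar q)(0)=\{0\}$, so (ii)$\Rightarrow$(iii).

Suppose that (i) fails. Then there is a compact neighborhood $U$ of $\bar\xi$ such that $\bar v$ is a boundary point of the compact set $f(U)$. Choose pairwise disjoint closed balls $v_k+\rho_k\mathbb B$ that miss $f(U)$, with $v_k\to\bar v$. Let $\beta$ be a $\mathcal C^\infty$ function supported in the open unit ball such that $\|\nabla^2\beta\|\le1$ everywhere and $\nabla^2\beta(0)=c\,\mathrm{Id}$ for some $c>0$. Define
$$
\psi(v):=\frac12\|v-\bar v\|^2+\sum_{k=1}^\infty\rho_k^2\,\beta\Big(\frac{v-v_k}{\rho_k}\Big).\tag{5.1}
$$
The terms of the series have disjoint supports and $\rho_k\to0$. So the partial sums have $1$-Lipschitz gradients and converge uniformly together with these gradients. Hence $\psi$ is convex, its gradient is Lipschitz, and $\nabla\psi(\bar v)=0$. In particular, $\bar q=0$ and $\bar p=0$.

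On $U$ we have $\psi\circ f=\frac12\|f-\bar v\|^2$, so the left-hand side of (1.1) is $\{B^*Aw\}$. By (4.13), the right-hand side is $B^*\partial^2\psi(\bar v,0)(Aw)$. It contains $(1+c)B^*Aw$, because $\nabla^2\psi(v_k)=(1+c)\mathrm{Id}$. If $Aw\ne0$, then $\langle B^*Aw,(w,0)\rangle=\|Aw\|^2\ne0$, and the two sides differ. Thus (iii) fails. △

The qualification condition cannot be dropped from Corollary 5.1 either, even if the multiplier is unique. Take $g(x,y)=(x,y)$ on $\mathbb R^2$ and $\varphi(z)=|z_2|^{3/2}$. At the origin and for $w=0$, the left-hand side of (1.1) is $\{0\}$, while the right-hand side is $\{0\}\times\mathbb R$.

## 6 Integral Functionals and Perturbed Normal Cone Mappings

In nonatomic Lebesgue spaces, a finite-dimensional defect of surjectivity does not obstruct exactness. The results of this section include the case $Y=\{0\}$ of full second-order subdifferentials. The conventions on $L^r$ are those of Section 4.

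**Corollary 6.1 (exact chain rule for integral functionals).** *Let $\varphi=I$ be a convex integral functional on $L^r$, let $g\colon X\times Y\to L^r$ be $\mathcal C^2$ around $\bar\xi$, and let $\bar p\in\partial I(\bar z)$. Assume that $\nabla_xg(\bar\xi)$ has finite-codimensional range and that*
$$
K_I(\bar z,\bar p)\cap\ker\nabla_xg(\bar\xi)^*=\{0\}.\tag{6.1}
$$
*Then* (4.4)–(4.6) *hold. Equality holds in* (4.6) *if the unit ball of $X^{**}$ is weak\* sequentially compact.*

**Proof.** Take $h=\mathrm{Id}$ and $W_0=\{0\}$. Proposition 3.2 gives second-order nondegeneracy. Since $\ker B^*\subset\ker A^*$, condition (6.1) implies (4.1), so (C) holds. △

By (2.2), condition (6.1) follows from (1.3) written with $\partial_M^2$. The range assumption holds, for instance, when $\nabla_xg(\bar\xi)$ is a Fredholm operator.

**Remark 6.2 (both structural assumptions are needed).** For a measure consisting of one atom we have $L^r=\mathbb R^l$, and the conclusion fails by Theorem 5.3.

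To see that finite codimension cannot be omitted, let $j$ be the function (5.1) on $\mathbb R^2$ with $\bar v=0$, $v_k=(0,2^{-k})$ and $\rho_k=2^{-k-2}$. Let $I(a):=\int_0^1j(a(t))\,dt$ on $L^2(0,1;\mathbb R^2)$, and let $g(x):=(x,0)$ for $x\in L^2(0,1)$. The gradient of $I$ is Lipschitz, so (6.1) holds at the origin. Since $I(g(x))=\frac12\|x\|^2$, the left-hand side of (4.5) at $w\equiv1$ is $\{1\}$. With $s:=(1,0)$, there are constants $C_k$ such that
$$
\big|\langle s,\nabla j(v_k+e)-\nabla j(v_k)\rangle-(1+c)\langle s,e\rangle\big|\le C_k|e|^2\quad\text{for all }e\in\mathbb R^2.
$$
Integration shows that $((1+c)s,-s)$ is a Fréchet normal to $\operatorname{gph}\partial I$ over the constant function $v_k$. Hence the right-hand side of (4.5) contains the constant function $1+c$.

The factor $W_0$ in (C) allows us to add finitely many smooth constraints.

**Corollary 6.3 (exact sum rule).** *Let $X=L^r$ and $J(x,y):=I(x)+\theta(G(x,y))$, where $I$ is a convex integral functional, $\theta\colon\mathbb R^m\to\overline{\mathbb R}$ is l.s.c. and convex, and $G\colon X\times Y\to\mathbb R^m$ is $\mathcal C^2$ around $\bar\xi$. Let $\bar b\in\partial I(\bar x)$, $\bar\lambda\in\partial\theta(G(\bar\xi))$ and $\bar u:=\bar b+\nabla_xG(\bar\xi)^*\bar\lambda$. Assume that*
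$$
\nabla_xG(\bar\xi)^*\lambda\in K_I(\bar x,\bar b)\Longrightarrow\lambda=0.\tag{6.2}
$$
*Then, for both the mixed and the normal constructions and all $w\in L^r$,*
$$
\begin{aligned}
\partial_x^2J(\bar\xi,\bar u)(w)={}&\big(\partial^2I(\bar x,\bar b)(w)\times\{0\}\big)+\big(\nabla^2_{xx}\langle\bar\lambda,G\rangle(\bar\xi)^*w,\ \nabla^2_{xy}\langle\bar\lambda,G\rangle(\bar\xi)^*w\big)\\
&+\nabla G(\bar\xi)^*\partial^2\theta(G(\bar\xi),\bar\lambda)\big(\nabla_xG(\bar\xi)w\big).
\end{aligned}\tag{6.3}
$$

**Proof.** Take $g(x,y):=(x,G(x,y))$, $\varphi(a,v^0):=I(a)+\theta(v^0)$ and $h=\mathrm{Id}$. The range of $A$ has codimension $m$, and
$$
\ker B^*\subset\ker A^*=\big\{(\nabla_xG(\bar\xi)^*\lambda,-\lambda)\ \big|\ \lambda\in\mathbb R^m\big\}.
$$
Up to the order of coordinates, $\Omega=\operatorname{gph}\partial I\times\operatorname{gph}\partial\theta$. For the sum norm, the $\varepsilon$-normals to a product are exactly the pairs of $\varepsilon$-normals to the factors. So $K_\varphi$, $\partial_M^2\varphi$ and $\partial_N^2\varphi$ split as products, and (6.2) implies both (3.1) and (4.1). Apply Proposition 3.2 and Theorem 4.2 with (C), noting that $X$ is reflexive. △

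**Example 6.4 (pointwise bounds with finitely many constraints).** In $L^r(0,1)$, let $\Theta:=\{x\mid0\le x\le1\text{ a.e.}\}$, and consider the perturbed normal cone mapping
$$
\mathcal N(x,y):=N\big(x;\{x'\in\Theta\mid G(x',y)\in\mathbb R^m_-\}\big),
$$
where $m\ge1$, $\bar x\in\Theta$, $G\in\mathcal C^2$ and $G(\bar\xi)=0$. This is $\partial_xJ$ for the indicator functions $I=\delta_\Theta$ and $\theta=\delta_{\mathbb R^m_-}$. Suppose that the functions $\nabla_xG_i(\bar\xi)\in L^{r'}$ are linearly independent on $E_0:=\{0<\bar x<1\}$. This is a usual regularity condition in optimal control; compare [2]. We show that (6.3) then gives both coderivatives of $\mathcal N$ exactly.

It suffices to check that every $\eta\in K_I(\bar x,\bar b)$ vanishes on $E_0$. Let $(\eta,0)$ be an $\varepsilon_k$-normal to $\operatorname{gph}\partial I$ at $(a_k,b_k)\to(\bar x,\bar b)$, with $\varepsilon_k\to0$, and put $E_k:=\{0<a_k<1\}$. If $d$ is bounded and supported in $\{\gamma<a_k<1-\gamma\}$ for some $\gamma>0$, then $(a_k+td,b_k)\in\operatorname{gph}\partial I$ for small $|t|$. Such $d$ are dense in $L^r(E_k)$, so $\|\eta\mathbf 1_{E_k}\|\le\varepsilon_k$. The measure of $E_0\setminus E_k$ tends to zero, and hence $\eta=0$ on $E_0$.

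This conclusion cannot be obtained by applying [11, Theorem 3.6] to $\varphi=\delta_{\Theta\times\mathbb R^m_-}$ and $g(x,y)=(x,G(x,y))$. We show that every reduction of $\varphi$ at $\bar z=(\bar x,0)$ has $\ker\nabla h(\bar z)=\{0\}$. Since $\nabla_xg(\bar\xi)$ is not surjective, (1.2) then always fails.

Let $(d,d^0)\in\ker\nabla h(\bar z)$. By (2.3), $\partial\varphi(z)$ lies in the range of $\nabla h(z)^*$ for $z$ near $\bar z$. Since $\{0\}\times\mathbb R^m_+\subset\partial\varphi(\bar z)$, we get $d^0=0$. Let $t$ be an $L^r$-Lebesgue point of $\bar x$ and $d$, and let the interval $E$, centered at $t$, shrink to $t$. For $i=0,1$, obtain $z_i$ from $\bar z$ by giving $\bar x$ the value $i$ on $E$. Then $-(\mathbf 1_E,0)\in\partial\varphi(z_0)$ and $(\mathbf 1_E,0)\in\partial\varphi(z_1)$, so $(\mathbf 1_E,0)=\nabla h(z_i)^*\nu_i$ for some $\nu_i$. The operators $\nabla h(z_i)^*$ tend to $\nabla h(\bar z)^*$, which is bounded below. Hence
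$$
\|\nu_i\|=O(|E|^{1/r'}),\qquad\|\nu_0-\nu_1\|=o(|E|^{1/r'}).
$$
Since $\|z_i-\bar z\|\le|E|^{1/r}$, expanding $\nabla h$ at $\bar z$ gives
$$
\int_Ed=\langle\nu_i,\nabla h(z_i)(d,0)\rangle=\big\langle\nu_0,\nabla^2h(\bar z)\big(z_i-\bar z,(d,0)\big)\big\rangle+o(|E|),\qquad i=0,1.
$$
Average these identities with weights $1-\bar x(t)$ and $\bar x(t)$. The same average of the vectors $z_i-\bar z$ is $\big((\bar x(t)-\bar x)\mathbf 1_E,0\big)$, whose norm is $o(|E|^{1/r})$. Thus $\int_Ed=o(|E|)$, so $d(t)=0$. This holds for almost every $t$, and hence $d=0$.

## 7 Concluding Remarks

Partial nondegeneracy plays two roles in the exact chain rule. It makes multipliers unique and Lipschitz continuous, and it ensures that every limiting normal to the subgradient graph can be reached over the image of the inner mapping. Theorem 4.2 separates these roles. For convex outer functions, the first is played by (N1), which in finite dimensions is the second-order qualification condition. The second is played by openness or, for integral functionals and finite-codimensional ranges, by nonatomicity of the measure.

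Theorem 5.3 characterizes exactness for a whole class of outer functions; for a single function, equality may hold without openness. Nonunique multipliers are excluded by (N2) and are not treated here. The formulas of Section 6 are expressed through the second-order subdifferentials of the integral functional itself, whose explicit evaluation is a separate problem; see [8].
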